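\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal U}
\newcommand{\Ub}{\bar{\mathcal U}}
\newcommand{\Uh}{\hat{\mathcal U}}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\XF}{\mathcal X_{\rm F}}
\newcommand{\XS}{\mathcal X_{\rm F}^{s}}
\newcommand{\AN}{A^{[N]}}
\newcommand{\BN}{B^{[N]}}

\begin{document}
\title{A Short Proof of the Dual-level Model Predictive Control Theorem under Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual-level model predictive control (D-MPC) scheme of Zhang et al.\ controls an input-constrained linear system with a slow receding horizon regulator and a fast shrinking horizon one. Its main theorem asserts recursive feasibility under bounded disturbances, given two tightening conditions, and convergence when the disturbance is zero. The printed statement is false. This paper gives a short proof of all its conclusions under corrected hypotheses. The key observation is that each optimal plan approaches the shifted previous one, which removes the need for detectability. There are four corrections. The terminal law must respect the tightened input set, the terminal set must be convex, and the low-level tightening condition must be read term by term. For convergence between slow samples only, the low-level input sets must also be nested, contain the steady-state input in their interiors, or be polyhedral. Counterexamples show that none of the four can simply be dropped.
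\end{abstract}

\section{Introduction}
In many plants some outputs must respond quickly while the others may settle slowly. For such plants Zhang, Jiang, Yu, Xu, and Li~\cite{zhang} proposed the D-MPC algorithm. A high-level model predictive controller (MPC) selects one input for each block of $N$ steps. A low-level MPC corrects this input at every step, while still aiming at the state that the high level predicted for the end of the block.

The basic guarantee for the scheme is \cite[Theorem~1]{zhang}, and we know of no proof other than the one given there. That proof obtains feasibility by subtracting two expansions of the terminal state. It obtains slow convergence by showing that the input and output converge and then recovering the state through detectability, which is the usual route for semidefinite costs~\cite{kohler}. It treats fast convergence through an auxiliary resampled system, assuming that the high level is already at its steady state. A related hierarchy for Schur stable plants is analyzed in~\cite{farina} with tubes and an additional gain condition.

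The detectability step is the main obstacle. Detectability of $(A,C)$ is not a hypothesis of the theorem. Moreover, contrary to \cite[Proposition~1]{zhang}, it does not pass to $(A^N,C)$: take $A={\rm diag}(2,-2)$, $C=[1\ \ 1]$, and $N=2$.

The proof given here removes that step. Revising a plan lowers the cost by at least a fixed multiple of the squared revision, so the revisions tend to zero. Each input enters the plan as the value of a stabilizing feedback, and it is revised a fixed number of times before it is used. The slow closed loop is therefore a stable linear system with a vanishing perturbation. No rank test, observer, or auxiliary system is needed. Feasibility follows from a one-step recursion, and fast convergence from a comparison of costs.

Several ingredients are borrowed. The shifted plan is standard~\cite{mayne}, and the pair of terminal sets comes from~\cite{limon}. Our feasibility argument is a condensed and repaired form of the one in~\cite{zhang}. Proving convergence through vanishing offsets from a linear feedback is the method of Chisci, Rossiter, and Zappa~\cite{chisci}. Their cost penalizes the offsets directly, whereas here the offsets are controlled through the revisions. It is also known, by other arguments and in other settings, that terminal conditions can stabilize modes which the stage cost does not see~\cite{kleinman,zanon}.

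Section~II fixes the setting. Section~III recalls the algorithm, states the theorem, and lists how its hypotheses differ from the printed ones. Section~IV explains why the incremental variant in~\cite{zhang} is not covered. Section~V contains the counterexamples, and Section~VI concludes. The whole proof is in the Appendix and does not use Sections~IV and~V.

\noindent\textbf{Notation:} $\|x\|_Q^2=x^\top Qx$. The symbol $\oplus$ is the Minkowski sum, an empty sum being $\{0\}$, and $\mathcal A\ominus\mathcal B=\{w: w+\mathcal B\subseteq\mathcal A\}$.

\section{Problem formulation}
Consider the system
\begin{equation}\label{plant}
x(h+1)=Ax(h)+Bu(h)+d(h),\quad y(h)=Cx(h).
\end{equation}
The state is measured, the unknown disturbance $d(h)$ lies in a compact set $\D$, and $u(h)$ must lie in a closed convex set $\U$. The output $y=(y_s,y_f)$ has a slow and a fast part, and so do $x$ and $u$. The goal is to steer $y$ to a setpoint $y_r$.

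\begin{assumption}\label{as1}
There is a pair $(x_r,u_r)$ with $x_r=Ax_r+Bu_r$, $y_r=Cx_r$, and $u_r\in\U$.
\end{assumption}

In~\cite{zhang} it is also assumed that $(A,B)$ is stabilizable and that $u_f$ and $y_f$ have equal dimensions. We use only the stabilizing gain $K$ that is part of the design below.

\section{D-MPC algorithm}
Fix a block length $N\ge1$, a horizon $H\ge1$, and positive definite weights $Q_{\rm H},R_{\rm H},Q,R$. Put
\[
G_i=A^{N-1-i}B,\quad \AN=A^N,\quad \BN=\textstyle\sum_{i=0}^{N-1}G_i .
\]
All constraint sets are taken closed, so that every feasible problem has a minimizer. If there are several, any one may be used.

\subsection{MPC at the high level}
A state $x$ and a \emph{plan} $\mathbf u=(u_0,\dots,u_{H-1})$ determine the predictions $z_0=x$, $z_{i+1}=\AN z_i+\BN u_i$ and the cost
\begin{align*}
J_{\rm H}(x,\mathbf u)={}&\sum_{i=0}^{H-1}\big(\|Cz_i-y_r\|_{Q_{\rm H}}^2+\|u_i-u_r\|_{R_{\rm H}}^2\big)\\
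&+\|z_H-x_r\|_P^2 .
\end{align*}
Here $K$ is a gain for which $F=\AN+\BN K$ is Schur stable, and $P\succeq0$ solves
\begin{equation}\label{lyap}
P=C^\top Q_{\rm H}C+K^\top R_{\rm H}K+F^\top PF .
\end{equation}
At slow time $k$ the high level solves
\begin{equation}\label{high}
\min_{\mathbf u}J_{\rm H}(x(kN),\mathbf u)\quad\text{s.t. } u_i\in\Ub\ \forall i,\quad z_H\in\XS .
\end{equation}
The set $\Ub\subseteq\U$ is convex, and the terminal sets satisfy
\begin{equation}\label{inv}
x_r+F(\XF-x_r)\subseteq\XS\subseteq\XF .
\end{equation}
Denote the optimal plan by $\mathbf u^k$, its predictions by $z_i^k$, and its first input by $\bar u(k)=u_0^k$.

\begin{assumption}\label{as2}
(i) $u_r+K(\XF-x_r)\subseteq\Ub$. (ii) $\XS$ is convex.
\end{assumption}

\subsection{Shrinking horizon MPC at the low level}
Let $\tilde y$ be the undisturbed output obtained from $x(kN)$ by holding $\bar u(k)$, and put $\tilde y^*(h)=(\tilde y_s(h),\tilde y_f(kN+N))$. At time $h=kN+j$, $0\le j<N$, corrections $\delta_j,\dots,\delta_{N-1}$ determine the predictions $\xi_j=x(h)$, $\xi_{i+1}=A\xi_i+B(\bar u(k)+\delta_i)$. The low level solves
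\begin{equation}\label{low}
\begin{aligned}
\min\ &J_{\rm L}=\sum_{i=j}^{N-1}\big(\|C\xi_i-\tilde y^*(h)\|_Q^2+\|\delta_i\|_R^2\big)\\
\text{s.t. }&\bar u(k)+\delta_j\in\U,\quad \bar u(k)+\delta_i\in\Uh^j\ \ (i>j),\\
&\xi_N=z_1^k ,
\end{aligned}
\end{equation}
where $\Ub\subseteq\Uh^j\subseteq\U$ for $0\le j\le N-2$. We call these sets \emph{nested} if $\Uh^0\subseteq\dots\subseteq\Uh^{N-2}$, as happens when they are all equal. The inputs planned after step $j$ contribute to $\xi_N$ an arbitrary element of
\[
\T^j=\textstyle\bigoplus_{i=j+1}^{N-1}G_i\,\Uh^j .
\]

\subsection{Summary of the D-MPC algorithm}
Problem~\eqref{high} is solved at the start of each block. Problem~\eqref{low} is solved at each step, its first correction is called $\delta u(h)$, and $u(h)=\bar u(k)+\delta u(h)$ is applied to~\eqref{plant}.

\begin{theorem}\label{main}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let \eqref{high} be feasible at $k=0$.
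\begin{enumerate}[(1)]
\item Suppose that
\begin{equation}\label{c1}
(\AN)^{H-1}\D\subseteq\XF\ominus\XS
\end{equation}
and that, for $0\le j\le N-2$,
\begin{equation}\label{c2}
(-A^{N-1-j}\D)\oplus\T^j\subseteq G_{j+1}\U\oplus\T^{j+1}.
\end{equation}
Then \eqref{high} and \eqref{low} are feasible at all times, for every disturbance sequence in $\D$. For nested sets it suffices to assume \eqref{c2} for $j=N-2$.
\item Suppose that $d=0$ and that both problems remain feasible, for instance by part~(1).
\begin{itemize}
\item In the slow time scale, $(\bar u(k),x(kN),y(kN))\to(u_r,x_r,y_r)$.
\item Suppose also that (a) the sets $\Uh^j$ are nested, or (b) $u_r$ is interior to each of them, or (c) they and $\U$ are polyhedra. Then $\delta u(h)\to0$ and $(u(h),x(h),y(h))\to(u_r,x_r,y_r)$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{remark}\label{diff}
The algorithm and the conclusions are those of \cite[Theorem~1]{zhang}. The hypotheses differ in four places.
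\begin{enumerate}[(i)]
\item Assumption~\ref{as2}(i) is printed with $\U$ in place of $\Ub$, although the proof there uses the terminal law as an input of~\eqref{high}.
\item Convexity of $\XS$ is not stated there. If $(\AN,C)$ is detectable, as that proof supposes, it is not needed here either; see Remark~\ref{det}.
\item Condition~\eqref{c2} is printed with $(\sum_{i>j}G_i)\Uh^j$ in place of $\T^j$. The proof there applies it to inputs that vary with $i$, which amounts to~\eqref{c2}. The two forms agree for $j=N-2$, so for nested sets Theorem~\ref{main} also covers the printed form.
\item The alternatives (a)--(c) do not appear there.
\end{enumerate}
Section~V shows that the theorem fails if any one of these changes is undone.
\end{remark}

\section{Incremental D-MPC algorithm}
A second result, \cite[Theorem~2]{zhang}, asserts that an incremental variant achieves $(u(h),x(h))\to(u_r,x_r)$ for constant $d$. We do not prove that theorem, and this assertion is false. Passing to the limit in~\eqref{plant} would give $x_r=Ax_r+Bu_r+d$, that is, $d=0$.

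The assertion can fail for $d=0$ too. The incremental low level keeps the terminal equality and uses the stage cost $\|(y-\tilde y^*,\Delta x)\|_{\bar Q}^2+\|\Delta u\|_R^2$, where $\Delta$ is the backward difference. Take the unconstrained fast channel $x(h+1)=-\frac32x(h)+u(h)$, $y=x$, beside a decoupled slow channel $x_s(h+1)=u_s(h)$, $y_s=x_s$, at rest. Let $N=2$, $\bar Q=I/8$, $R=I$, $x(0)=y_r=0$, and $u(-1)=1$. The terminal target for the fast output interpolates between $y(0)$ and $y_r$, so it is always $0$. The two inputs of the first block are thus $(v,\frac32v)$, with cost $(v-1)^2+\frac12v^2$ plus a constant. Hence $v=\frac23$, and the next block again starts from $x=0$ with previous input $1$. The input alternates between $\frac23$ and $1$ forever.

\section{Examples}
In all the examples $(x_r,u_r,y_r)=0$, $H=1$, and the weights are identities. Unless stated otherwise, $K=0$, $\Ub=\{0\}$, $\D=\{0\}$, and $\XF=\XS$ is the whole state space. A scalar system stands for the fast channel, with a slow channel at rest as in Section~IV.

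\subsection{The terminal law}
Let $N=1$, $A=0$, $B=C=1$, $\U=[0,1]$, and $\Ub=\{1\}$. The terminal law takes its values in $\U$, but $\bar u(k)=1\ne u_r$ for all $k$.

\subsection{The terminal set}
Let $N=1$, $A=B=1$, $C=0$, $K=-1$, $\Ub=\U=\mathbb R$, and $\XF=\XS=\{0,1\}$. Then $P=1$. At $x=1$ the feasible inputs are $0$ and $-1$, and both cost $1$. Always choosing $0$ keeps the state at $1$.

\subsection{The tightening condition}
Let $N=3$, $A=-\frac12$, $B=C=1$, $\U=[-4,4]$, $\Uh^0=[-1,1]$, $\Uh^1=\{0\}$, and $\D=[-6,6]$. The printed form of~\eqref{c2} holds: it reads $[-2,2]\subseteq[-2,2]$ for $j=0$ and $[-3,3]\subseteq[-4,4]$ for $j=1$.

For $x(0)=24$ we have $z_1^0=\tilde y^*=-3$. The terminal equality gives $\delta_1=\frac12\delta_0+2\delta_2$, and up to a constant
\[
J_{\rm L}=(\delta_0-9)^2+(2\delta_2+9)^2+\delta_0^2+\delta_1^2+\delta_2^2 .
\]
At the feasible point $(4,0,-1)$ the gradient in the free variables $(\delta_0,\delta_2)$ is $(-2,26)$. Since $\delta_0$ is at its upper bound and $\delta_2$ at its lower bound, this point is the minimizer. If $d(0)=6$, then $x(1)=-2$. The next problem requires $\delta_2=0$ and $\delta_1=5\notin\U$, so it is infeasible.

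\subsection{Convergence between slow samples}
Let $N=3$, $u_s=r\in\mathbb R$, $u_f=(p,q)\in\mathbb R^2$, and
\begin{align*}
y_s(h+1)&=\tfrac12y_s(h)+u_s(h),\\
y_f(h+1)&=-\tfrac12y_f(h-1)+u_f(h),
\end{align*}
with state $(y_s(h),y_f(h),y_f(h-1))$. Take the closed convex sets
\begin{align*}
\U=\Uh^0&=\{(r,p,q): q\ge p^2\},\\
\Uh^1&=\{(r,p,q): 0\le r\le1,\ q\ge0,\ qr\ge p^2\}.
\end{align*}
Condition~\eqref{c2} is trivial for $j=1$. It holds for $j=0$ because one can set $r=1$ in the last input and compensate with the unconstrained $r$ of the preceding one.

Start from $y_s(0)=0$ and $y_f(0)=y_f(-1)=(1,0)$. At the times $3k$ the state equals the free response, so $\tilde y_s=0$ and $\tilde y_f(3k+1)=(\beta_k,0)$ with $\beta_k\neq0$. Write the three inputs of a block as $(r_i,v_i)$, $v_i\in\mathbb R^2$. The terminal equality says
\[
v_1=0,\quad v_2=\tfrac12v_0,\quad \tfrac14r_0+\tfrac12r_1+r_2=0 .
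\]
At $j=0$ the optimizer takes $r_0=0$ and minimizes $\|v_0+\frac32(\beta_k,0)\|^2+\frac54\|v_0\|^2$. Thus $v_0$ is the projection of $(-\frac23\beta_k,0)$ onto $\{q\ge p^2\}$, which is a point $(p,p^2)$ with $p\ne0$. At $j=1$ the constraint $(r_2,\frac12p,\frac12p^2)\in\Uh^1$ forces $r_2\ge\frac12$. Hence $u_s(3k+1)=-2r_2\le-1$ for every $k$.

\section{Conclusions}
With the four corrections of Remark~\ref{diff}, the recursive feasibility and disturbance-free convergence of D-MPC have a short and elementary proof. Convexity makes the revisions of the plan vanish, so the stability of the terminal feedback passes to the closed loop whether or not the output detects the state.

\appendices
\section{Proof of Theorem~\ref{main}}
Translate the variables and the sets so that $(x_r,u_r,y_r)=0$. This leaves \eqref{c1} unchanged and moves both sides of \eqref{c2} by the same vector.

\subsection{Recursive feasibility}
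Let \eqref{high} be feasible at time $k$, and put $g_j=z_1^k-A^{N-j}x(kN+j)$. Problem~\eqref{low} is feasible at step $j$ exactly when $g_j\in G_j\U\oplus\T^j$. At $j=0$ the zero correction is feasible. If the problem is feasible at $h=kN+j$, the applied input satisfies $g_j-G_ju(h)\in\T^j$, and \eqref{plant} gives
\begin{equation}\label{rec}
g_{j+1}=\big(g_j-G_ju(h)\big)-A^{N-1-j}d(h).
\end{equation}
For $j\le N-2$, feasibility at step $j+1$ follows from~\eqref{c2}.

For $j=N-1$ we have $\T^j=\{0\}$, so \eqref{rec} says that $x(kN+N)=z_1^k+w$, where $w=d(kN+N-1)$. The inputs $u_1^k,\dots,u_{H-1}^k$ steer this state to $z=z_H^k+(\AN)^{H-1}w$, which lies in $\XF$ by~\eqref{c1}. By \eqref{inv} and Assumption~\ref{as2}(i), the shifted plan
\[
\mathbf s^k=(u_1^k,\dots,u_{H-1}^k,Kz)
\]
is feasible for \eqref{high} at time $k+1$. This completes the induction.

For $j=N-2$, condition~\eqref{c2} reads $(-A\D)\oplus B\,\Uh^{N-2}\subseteq B\,\U$. If the sets are nested, multiplying by $A^{N-2-j}$ gives $(-A^{N-1-j}\D)\oplus G_{j+1}\Uh^j\subseteq G_{j+1}\U$. Adding the inclusions $G_i\Uh^j\subseteq G_i\Uh^{j+1}$ for $i>j+1$ gives \eqref{c2} for every $j$.

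\subsection{Convergence in the slow time scale}
Now $d=0$, so $x(kN+N)=z_1^k$ and $z=z_H^k\in\XF$, and $\mathbf s^k$ is feasible. Let $V_k\ge0$ be the optimal value of~\eqref{high}. By~\eqref{lyap}, appending $Kz$ leaves the cost unchanged, so $\mathbf s^k$ costs $V_k$ minus the discarded first stage.

Expand the quadratic $J_{\rm H}(z_1^k,\cdot)$ about its constrained minimizer $\mathbf u^{k+1}$ and evaluate it at $\mathbf s^k$. The linear term is nonnegative because the feasible set is convex. The quadratic term is at least its input part. With $\rho=\lambda_{\min}(R_{\rm H})>0$, this gives
\begin{equation}\label{key}
V_{k+1}+\rho\,\|\mathbf u^{k+1}-\mathbf s^k\|^2\le J_{\rm H}(z_1^k,\mathbf s^k)\le V_k .
\end{equation}
Summing over $k$ shows that $\mathbf u^{k+1}-\mathbf s^k\to0$.

Define the offsets $c_i^k=u_i^k-Kz_i^k$ for $0\le i<H$, and set $c_H^k=0$. The offsets of $\mathbf s^k$ are then $c_1^k,\dots,c_H^k$. Offsets depend linearly on the initial state and the plan, and $\mathbf u^{k+1}$ and $\mathbf s^k$ start from the same state. Therefore
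\[
c_i^{k+1}-c_{i+1}^k\to0,\qquad 0\le i<H .
\]
Descending from $c_H^k=0$ gives $c_0^k\to0$. Since $F$ is Schur stable and
\[
x(kN+N)=Fx(kN)+\BN c_0^k ,
\]
we get $x(kN)\to0$. Hence $y(kN)\to0$ and $\bar u(k)=Kx(kN)+c_0^k\to0$.

\subsection{Convergence in the fast time scale}
We show by induction on $j$ that the minimizer $\boldsymbol\delta^{k,j}$ of \eqref{low} at time $kN+j$ tends to $0$ as $k\to\infty$. Assume this for all smaller indices. Then, by linearity, the data $x(kN+j)$, $\bar u(k)$, $z_1^k$, and $\tilde y^*(kN+j)$ tend to $0$. The cost $J_{\rm L}$ is a fixed quadratic form in the data and the corrections, and it dominates $\sum_i\|\delta_i\|_R^2$. So it suffices to exhibit, for large $k$, feasible corrections that tend to $0$.

For $j=0$ take zero. For $j>0$, in cases (a) and (b), take $\boldsymbol\delta^{k,j-1}$ without its first entry. It meets the terminal equality because $d=0$. Its inputs lie in $\Uh^j$, always in case (a) and for large $k$ in case (b).

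In case (c) use Hoffman's bound~\cite{hoffman}: for every matrix $M$ there is a constant $\theta$ such that each nonempty set $\{v:Mv\le b\}$ contains a point of norm at most $\theta\|\max(-b,0)\|$. The feasible set of \eqref{low} has this form, with $M$ independent of $k$, and $\max(-b,0)$ is the constraint violation of the zero correction. That correction satisfies the input constraints and misses the terminal equality by a vector tending to $0$. The bound therefore supplies the required corrections.

As $j$ takes only $N$ values, $\delta u(h)$, $u(h)$, $x(h)$, and $y(h)$ all tend to $0$. \hfill$\square$

\begin{remark}\label{det}
Convexity of $\XS$ was used only in~\eqref{key}. If $(\AN,C)$ is detectable, the classical argument used in~\cite{zhang} can replace it. The difference $V_k-V_{k+1}$ dominates the first stage cost, so $y(kN)\to0$ and $\bar u(k)\to0$. Choose $L$ with $\AN-LC$ Schur stable. Then $x(kN+N)=(\AN-LC)x(kN)+Ly(kN)+\BN\bar u(k)$ gives $x(kN)\to0$.
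\end{remark}

\end{document}
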